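# Clustered Invariant Learning under Arbitrary Nonlinear Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Murata, Nitanda and Suzuki (2025) introduced invariant learning for environments that fall into $K$ unknown clusters, each with its own predictor. They showed that $d_{\rm sp}+2K^2$ environments suffice in the linear, infinite-sample case, where $d_{\rm sp}$ is the dimension of the spurious features. We determine the exact environment complexity of the nonlinear problem. For any injective mixing function and any per-cluster mechanisms, $d_{\rm sp}+K+1$ generic, overlapping environments identify the clusters and their invariant predictors, and no learner can guarantee this with fewer. The same holds with $d_{\rm sp}$ replaced by the intrinsic dimension of the spurious features. We also prove a finite-sample guarantee that needs no separation between clusters. Given high-precision gradients, the clusters can be found at the threshold $d_{\rm sp}+K+1$ in polynomial time for every fixed $K$. Finally, when the spurious effects vary nonlinearly, the clusters can be replaced by an arbitrary low-rank family of mechanisms.

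## 1 Introduction

A predictor that relies on spurious features can fail when their relation to the label changes. Invariant learning addresses this Out-of-Distribution (OoD) problem by comparing several training environments and retaining what they share (Peters et al., 2016; Arjovsky et al., 2019). Its basic theoretical question is how many environments are needed.

In many applications the true mechanism also differs between environments. In federated learning, for example, clients often form groups with different preferences (Ghosh et al., 2020). A difference between two environments may then be spurious and should be removed, or it may be real and should be kept. Murata et al. (2025) formalized this problem by assuming $K$ unknown clusters of environments. They proved that a clustered version of Invariant Risk Minimization (IRM) succeeds with $d_{\rm sp}+2K^2$ environments.

Their model allows any bijective mixing of the latent features, but their theorem requires linear mixing and linear regressors. They list nonlinearity, tightness, finite samples and fuzzy clusters as open problems. Their optimization problem also contains a search over partitions, which they relax without a guarantee.

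Nonlinearity is the main obstacle. Even for one cluster, Arjovsky et al. (2019, Section 4.2) left open how to formulate a nonlinear general position condition, and Rosenfeld et al. (2021) showed that nearly optimal nonlinear IRM solutions can fail out of distribution.

### Main Contributions

Our approach is to learn the spurious features first. Within a cluster, the Bayes predictors of two environments differ by a function of the spurious features alone. Once there are more such differences than spurious dimensions, their joint law is singular. We prove a converse: for *every* candidate partition, singular differences generically determine the spurious features. This gives the following results.

- **Exact environment complexity.** If the spurious features have intrinsic dimension $s\le d_{\rm sp}$, then $\lfloor s\rfloor+K+1$ environments identify the clusters and the invariant predictors (Theorem 4.2). The mixing and the mechanisms need only be measurable, and neither $K$ nor $s$ needs to be known. The count is optimal among all learners (Theorem 4.4).
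- **Finite samples.** Any in-distribution regression estimates can be converted into estimates of the invariant predictors, with a polynomial loss in accuracy (Theorem 4.5).
- **Polynomial time at the threshold.** From high-precision gradients of $d_{\rm sp}+K+1$ Bayes predictors, the partition can be found in polynomial time for every fixed $K$. This holds for all $K$ if the cluster gradients are affinely independent (Theorem 4.6).
- **Beyond clusters.** Under nonlinear diversity, $d_{\rm sp}+r+1$ environments suffice whenever the mechanisms span an $r$-dimensional space, even if no two coincide (Theorem 4.7).

### Related Work

For one cluster and linear mixing, bounds linear in the dimension are due to Arjovsky et al. (2019) and Rosenfeld et al. (2021). Wang et al. (2022) need fewer environments when the spurious covariances vary and the invariant features have a fixed law. Zhou et al. (2026) study finite-sample rates and hardness in a linear model with one mechanism.

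For nonlinear mixing, Lu et al. (2021) assume an exponential family. Kong et al. (2022) and Li et al. (2023) identify changing latent variables from $2d_{\rm sp}+1$ and $d_{\rm sp}+1$ domains, respectively, assuming smooth mixing and conditionally independent coordinates. These results do not treat a hidden clustering of mechanisms.

Several ingredients of our method have precedents. Piratla et al. (2020) split linear classifiers into common and domain-specific parts, and Bao et al. (2022) learn unstable features by contrasting environments. Subtracting a regression on nuisance variables is half-sibling regression (Schölkopf et al., 2016). Eastwood et al. (2023) use the corresponding additivity of logits.

For a known partition, recovery of the spurious features would follow from the probabilistic embedding theorem of Barański et al. (2020). Hidden clusters require control of the incorrect partitions as well. Lemma 4.1 provides it, using the second-moment method of projection theory (Kaufman, 1968; Mattila, 1995).

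Zadik et al. (2022) and Diakonikolas and Kane (2022) use lattice reduction to find a discrete hidden direction in otherwise Gaussian data. We borrow this idea. Applying it in an exterior power lets us treat unknown real cluster centers, in any dimension, at the exact threshold.

## 2 Notation and Problem Settings

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean or operator norm. A law on $\mathbb R^m$ is *singular* if it is carried by a Lebesgue null set. Functions that agree almost everywhere are identified.

### 2.1 Problem Settings and Motivations

**Model.** There are $E$ training environments, indexed by $[E]$. An unknown partition $\pi^*$ divides them into $K$ nonempty clusters, and $k^*(e)$ is the cluster of $e$. The input is
$$X^e=\Psi^*(Z^e),\qquad Z^e=(Z^e_{\rm inv},Z^e_{\rm sp}),\qquad Z^e_{\rm sp}\in\mathbb R^{d_{\rm sp}}.$$
The variables $Z^e_{\rm inv}$ and $X^e$ take values in standard Borel spaces. The map $\Psi^*$ is measurable and injective, so functions of $z$ can be regarded as functions of $x$. Cluster $k$ has a measurable *mechanism* $g_k$. We consider two label models.

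- **Regression.** $Y^e=g_{k^*(e)}(Z^e_{\rm inv})+\varepsilon^e$ is square integrable, $\mathbb E[\varepsilon^e]=0$, and $Z^e_{\rm inv}\perp(Z^e_{\rm sp},\varepsilon^e)$. The link $\lambda$ is the identity.
- **Classification.** $Y^e\in\{0,1\}$, its log-odds given $Z^e_{\rm inv}$ are $g_{k^*(e)}(Z^e_{\rm inv})$, and $Z^e_{\rm inv}\perp Z^e_{\rm sp}\mid Y^e$. The link $\lambda$ is the logit.

Define the Bayes predictor and the spurious effect by
$$f_e(x)=\lambda(\mathbb E[Y^e\mid X^e=x]),\qquad h_e(z_{\rm sp})=\lambda(\mathbb E[Y^e\mid Z^e_{\rm sp}=z_{\rm sp}])-\lambda(\mathbb E[Y^e]).$$
Independence in the first model, and Bayes' rule in the second, give
$$f_e=g_{k^*(e)}(z_{\rm inv})+h_e(z_{\rm sp}).\tag{1}$$

*Remark (Relation to earlier models).* The regression model is that of Murata et al. (2025), with their two independence conditions imposed jointly and their linearity and moment restrictions removed. The classification model contains the nonlinear model of Rosenfeld et al. (2021). The laws of both latent blocks may change with $e$, or may not change at all.

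**Objectives.** From the laws of $(X^e,Y^e)$, we seek $\pi^*$ and the functions $g_k$. We also seek the mechanism of a new environment from its own law.

**Applications.** The risk of $g_k$ is unaffected by changes in how the spurious features relate to the label. The second objective lets a new client remove spurious effects even when it belongs to no training cluster.

## 3 Singular Disagreements and the Optimization Problem Formulation

For a partition $\pi$ of $[E]$, let $\ell(e)$ be the smallest element of the block containing $e$. Define the *disagreement vector*
$$S_\pi=(f_e-f_{\ell(e)})_{e\ne\ell(e)}\in\mathbb R^{E-|\pi|}.$$
We propose the following problem over partitions with $|\pi|<E$:
$$\max_\pi\ \sum_{e\in[E]}\mathbb E\big[(Y^e-\mathbb E[Y^e\mid S_\pi(X^e)])^2\big]\quad\text{s.t. the law of }S_\pi(X^1)\text{ is singular.}\tag{2}$$
Given a maximizer, with disagreement vector $S$, the output is
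$$\hat g_e(x)=f_e(x)-\lambda\big(\mathbb E[Y^e\mid S(X^e)=S(x)]\big)+\lambda(\mathbb E[Y^e]).\tag{3}$$
The constraint will force $S$ to contain all the spurious information. Choosing the *least* predictive feasible $S$ then prevents (3) from removing any invariant signal.

**Practical Implementations.** For regression, suppose we have estimates $\hat f_e$ and $N$ unlabeled inputs from a target environment $t\in[E]$. The following procedure has parameters $m,M,\rho,\epsilon$.

1. Divide $\mathbb R$ into intervals of length $\rho$ with a uniformly random offset. Products of these intervals form the cells of $\mathbb R^m$.
2. For each partition with $E-m$ blocks, compute the estimated disagreement vectors of the $N$ inputs. Retain the partition if its $M$ most populated cells contain at least a fraction $1-\epsilon$ of them.
3. For each retained partition, fit $\hat f_t$ by its sample average on each of those cells, and by zero elsewhere.
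4. Choose the fit with the largest empirical squared error. Output $\hat f_t$ minus this fit plus the sample mean of $\hat f_t$.

At most $E^{2m}$ partitions are examined, whatever the value of $K$.

## 4 Theoretical Analysis

All proofs are in Section A. The objects $\Psi^*$, $\pi^*$ and $g_k$, and the objects $\nu$ and $h^0_e$ below, are fixed and arbitrary. Probabilities refer to the random generation of the environments.

**Assumption 1 (Overlap).** The law of every $Z^e$ has the same null sets as a probability measure $\nu$. Under $\nu$, the spurious features lie in a Borel set $\mathcal M$ of Hausdorff dimension at most $s$.

One can always take $s=d_{\rm sp}$. A categorical spurious attribute has $s=0$, however many coordinates encode it.

**Assumption 2 (Diversity).** We have $h_e(z_{\rm sp})=h^0_e(z_{\rm sp})+\theta_e^\top z_{\rm sp}+c_e$, where $h_e^0$ is locally Lipschitz and $\Theta=(\theta_e^\top)_{e\in[E]}$ has a density. The constants $c_e$ and the laws of the $Z^e$ may be random and may depend on $\Theta$ in any way.

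Thus an arbitrarily small random linear perturbation of the spurious effects is enough. In the Gaussian case of the model of Murata et al. (2025), $\theta_e=\mathbb E[\varepsilon^eZ^e_{\rm sp}]/(\sigma^e_{\rm sp})^2$, so their diversity assumption implies ours.

**Assumption 3 (Distinct clusters).** No two of $g_1,\dots,g_K$ agree $\nu$-almost everywhere.

The key lemma requires no regularity of the function $a$ in its statement. This allows $a$ to absorb the differences between mechanisms that an incorrect partition creates.

**Lemma 4.1.** *Let $Z\sim\nu$ and let $a$ be a measurable map into $\mathbb R^m$. The following holds for Lebesgue-almost every $A\in\mathbb R^{m\times d_{\rm sp}}$. If $S_A=a(Z)+AZ_{\rm sp}$ has a singular law, then $Z_{\rm sp}$ is almost surely a measurable function of $S_A$.*

**Theorem 4.2 (Identification).** *Suppose that Assumptions 1 and 2 hold and $E>K+s$. With probability one, problem (2) is feasible, and every maximizer gives $\hat g_e=g_{k^*(e)}$ for all $e\in[E]$.*

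**Corollary 4.3.** *If Assumption 3 also holds, then with probability one:*

1. *$\hat g_e=\hat g_{e'}$ if and only if $k^*(e)=k^*(e')$. Hence $K$ and $\pi^*$ are identified.*
2. *$S_{\pi^*}$ and $Z_{\rm sp}$ are measurable functions of each other.*
3. *Consider any new environment from Section 2.1 whose latent law is absolutely continuous with respect to $\nu$ and whose spurious effect is finite. Formula (3) with $S=S_{\pi^*}$ returns its mechanism, even if this differs from every $g_k$.*

For example, $d_{\rm sp}+2$ generic environments identify the optimal invariant classifier in the nonlinear model of Rosenfeld et al. (2021). With a categorical spurious attribute, $K+1$ environments suffice.

The count cannot be improved. Below, a learner is any measurable, possibly randomized, rule applied to the exact laws of the $(X^e,Y^e)$.

**Theorem 4.4 (Optimality).**

1. *Let $s\ge0$ be an integer and $K\le E\le K+s$. For every learner, even one that is given $\pi^*$, there is an instance satisfying Assumptions 1–3 on which it fails to recover the mechanisms with probability at least $1/2$.*
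2. *Let $K\ge2$, $d_{\rm sp}\ge1$ and $E=K+d_{\rm sp}$. For every learner, there is a linear Gaussian instance satisfying Assumptions 1–3 on which it recovers $\pi^*$ with probability at most $K^{-d_{\rm sp}}$.*

By the first statement, knowing the clusters would not save a single environment in this class of problems.

We next consider finite samples. Fix a target environment $t$, and let $\|\cdot\|_t$ be the $L^2$ norm under the law of $X^t$.

**Assumption 4 (Quantitative regularity).** For some $L\ge1$ and $s\ge1$:

- The $\theta_e$ are independent, and $u^\top\theta_e$ has density at most $L$ for every unit vector $u$.
- The law of $Z^t$ is at most $L\nu$.
- On $\mathcal M$, each $h_e$ is $L$-Lipschitz and $|h_e|\le1$. Also $|g_k|\le1$.
- For every $r\in(0,1]$, the set $\mathcal M$ is covered by at most $(L/r)^s$ sets of diameter at most $r$.

**Theorem 4.5 (Finite samples).** *Consider regression under Assumptions 1, 2 and 4. Let $m$ be an integer with $s<m\le E-K$, and let $\alpha,\rho\in(0,1)$. Suppose that $|\hat f_e|\le2$ and $\|\hat f_e-f_e\|_t\le\delta$ for all $e$. Run the procedure of Section 3 on $N$ fresh inputs with*
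$$M=\lceil2^m(2L^2/\rho)^s\rceil,\qquad\epsilon=\frac{3E^2\delta}{\alpha\rho}+C_0\sqrt{\frac{M+m\log(E/\alpha)}N}.$$
*With probability at least $1-\alpha$, its output $\hat g$ satisfies*
$$\|\hat g-g_{k^*(t)}\|_t^2\le C\big(\alpha^{-1}E^2L^5\rho^{1-s/m}+\epsilon\big).$$
*Here $C_0$ and $C$ are universal constants.*

Take $\rho=\delta^{m/(2m-s)}$ and enough unlabeled data. The squared error is then of order $\delta^{(m-s)/(2m-s)}$. For integer $s$, this is $\delta^{1/(s+2)}$ at the threshold $E=K+s+1$, and $\delta^{1/3}$ once $E\ge K+2s$.

Labels enter only through $\delta$. With bounded labels and bounded density ratios between environments, least squares on $n$ samples over a well-specified class of pseudo-dimension $V$ gives $\delta=\tilde O(\sqrt{V/n})$ (Györfi et al., 2002, Chapter 11).

The bound also transfers out of distribution. Suppose a test input law is at most $\Gamma$ times that of $X^t$. Then the root mean squared risks of $\hat g$ and $g_{k^*(t)}$ differ by at most $\sqrt\Gamma\|\hat g-g_{k^*(t)}\|_t$, however the spurious correlation changes.

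When $d_{\rm sp}$ is large, enumerating partitions is expensive. Smoothness lets us avoid it. Suppose that $Z^e,X^e\in\mathbb R^d$ and that, at a fixed input $x_0$, the terms of (1) are differentiable and $(\Psi^*)^{-1}$ has an invertible Jacobian $G$. The gradients $\nabla f_e(x_0)^\top$ are then the rows
$$J_e=(\beta_{k^*(e)}^\top,\ \eta_e^\top)\,G\tag{4}$$
of a matrix $J$, where $\beta_k=\nabla g_k$ and $\eta_e=\nabla h^0_e+\theta_e$. In the linear model of Murata et al. (2025), the population least-squares coefficients also have the form (4), without Gaussianity or overlap.

**Theorem 4.6 (Computation).** *Let $K\ge2$, $d_{\rm sp}\geq1$ and $E\ge d_{\rm sp}+K+1$. In (4), let the $\beta_k$ be fixed and distinct, with an affine hull of dimension $\kappa$, and let $H=(\eta_e^\top)_e$ be random. Let $b\ge d+E$ be an integer such that $2^b$ bounds:*

- *$\|G\|$, $\|G^{-1}\|$, $\|\beta_k\|$ and $\|\beta_k-\beta_l\|^{-1}$ for $k\ne l$;*
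- *the density of $H$ and the absolute values of its entries;*
- *the reciprocal of the least nonzero singular value of the matrix with rows $(1,\beta_k^\top)$.*

*Given $K,d_{\rm sp},\kappa,b$ and $(bE^{K-\kappa})^{O(1)}$ bits of each entry of $J$, a randomized algorithm finds $\pi^*$ with probability at least $1-2^{-b}$, in time $(bE^{K-\kappa})^{O(1)}$.*

The time is polynomial for every fixed $K$. For affinely independent $\beta_k$ we have $K-\kappa=1$, so it is polynomial in $K$ as well.

Finally, we remove the clusters. Give each environment its own fixed mechanism $g_e$, and write $F=(f_e)_{e\in[E]}$. Call a set *$s$-thin* if it is a countable union of sets of upper box dimension at most $s$. For instance, $\mathbb R^{d_{\rm sp}}$ is $d_{\rm sp}$-thin.

**Theorem 4.7 (Low-rank mechanisms).** *Let the $g_e$ span a space of dimension $r$ modulo constants. Suppose that Assumption 1 holds, $\mathcal M$ is $s$-thin for an integer $s$, and $Z_{\rm sp}$ has no atoms. Suppose that Assumption 2 holds with $\theta_e^\top\phi(z_{\rm sp})$ in place of $\theta_e^\top z_{\rm sp}$, where $\phi$ lists the nonconstant monomials of degree at most $2(s+1)E+1$.*

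*In (2), replace $S_\pi$ by $DF$, and maximize over all $D\in\mathbb R^{(s+1)\times E}$ of full row rank for which $DF(X^1)$ lies almost surely in an $s$-thin set. If $E\ge r+s+1$, then with probability one the maximum is attained, and every maximizer gives $\hat g_e=g_e$ for all $e$.*

Fuzzy clusters $g_e=\sum_kp_{ek}g_k$ have $r\le K$. Arbitrary linear regressors on a shared feature extractor of dimension $d_{\rm inv}$ have $r\le d_{\rm inv}$.

Linear diversity alone would not suffice here. If $X^e\sim N(0,I)$ and the regression vectors are independent standard Gaussians, then every orthogonal splitting into invariant and spurious coordinates generates the same observations, for any $E$.

## 5 Limitations and Future Work

Our results use the independence structure behind (1) and overlap between environments. They do not provide extrapolation beyond the training support. The lower bounds are worst-case over the latent laws. Additional variation, such as generic changes in the latent variances, may reduce the required number of environments.

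We do not claim that the exponents in Theorem 4.5 or the count in Theorem 4.7 are optimal. The unlabeled sample size in Theorem 4.5 is exponential in $m$. Theorem 4.6 needs polynomially many accurate bits, so it belongs to the infinite-sample setting. The hardness results of Bruna et al. (2021) suggest that this requirement may be hard to remove. We have not evaluated the procedures experimentally.

## 6 Conclusion

Hidden clusters and their invariant predictors can be identified under arbitrary injective mixing. In our class of problems, this is guaranteed exactly when the number of environments exceeds the number of clusters plus the intrinsic dimension of the spurious features. The identification is stable under estimation error, and under nonlinear diversity it extends to any low-rank family of mechanisms.

## A Theoretical Analysis

### A.1 Proof of Lemma 4.1

**Strategy.** We show that the images of two separated regions of the spurious space can overlap only in an absolutely continuous measure. A singular law leaves no room for such an overlap.

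It suffices to take $A$ with independent standard normal entries. Fix disjoint closed balls $B,B'\subset\mathbb R^{d_{\rm sp}}$ with rational centers and radii, at distance $\tau>0$. Define
$$\mu(\cdot)=\nu\{S_A\in\cdot,\ z_{\rm sp}\in B\},\quad\mu'(\cdot)=\nu\{S_A\in\cdot,\ z_{\rm sp}\in B'\},\quad I_j=2^{jm}\sum_Q\mu(Q)\mu'(Q),$$
where $Q$ ranges over the half-open dyadic cubes of side $2^{-j}$.

Fix $z,z'$ with $z_{\rm sp}\in B$ and $z'_{\rm sp}\in B'$. The coordinates of $S_A(z)-S_A(z')$ are independent normals with standard deviation at least $\tau$. The two images therefore share a cube with probability at most $(2^{-j}/\tau)^m$. Fubini's theorem gives $\mathbb E[I_j]\le\tau^{-m}$. By Fatou's lemma, $I:=\liminf_jI_j$ is finite for almost every $A$, simultaneously for all the countably many pairs of balls.

Fix such an $A$, and let $\mu_0=\min(\mu,\mu')$ be the largest measure dominated by both. If $O$ is a finite union of dyadic cubes, then for all large $j$, Cauchy–Schwarz gives
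$$\mu_0(O)^2\le2^{jm}{\rm vol}(O)\sum_Q\mu_0(Q)^2\le{\rm vol}(O)\,I_j.$$
Hence $\mu_0(O)^2\le{\rm vol}(O)\,I$. Increasing limits extend this to open sets, so $\mu_0$ is absolutely continuous. If the law of $S_A$ is singular, it follows that $\mu_0=0$.

The densities of $\mu$ and $\mu'$ with respect to the law of $S_A$ are $\mathbb P(Z_{\rm sp}\in B\mid S_A)$ and $\mathbb P(Z_{\rm sp}\in B'\mid S_A)$. Their minimum vanishes almost surely. Thus the conditional law of $Z_{\rm sp}$ given $S_A$ almost surely charges no two disjoint rational closed balls, and so it is a point mass. $\square$

### A.2 Proof of Theorem 4.2 and Corollary 4.3

By (1) and Assumption 2, every partition satisfies
$$S_\pi=a_\pi(z)+A_\pi z_{\rm sp}+\text{constant}.$$
The nonrandom map $a_\pi$ collects differences of the functions $g_{k^*(e)}+h^0_e$. The matrix $A_\pi$ has rows $(\theta_e-\theta_{\ell(e)})^\top$. It is a surjective linear image of $\Theta$, so it has a density.

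Singularity and almost-sure functional dependence are unaffected by translating $S_\pi$ or by replacing $\nu$ with an equivalent measure. There are finitely many partitions. Lemma 4.1 therefore shows that, with probability one, $Z_{\rm sp}$ is a function of $S_\pi$ for every feasible $\pi$.

For $\pi^*$, the mechanisms cancel. Thus $S_{\pi^*}$ is a locally Lipschitz function of $Z_{\rm sp}$ with values in $\mathbb R^{E-K}$. The image of $\mathcal M$ has Hausdorff dimension at most $s<E-K$, so it is Lebesgue null. Hence $\pi^*$ is feasible, and $S_{\pi^*}$ and $Z_{\rm sp}$ determine each other.

Write $R_e(S)=\mathbb E[(Y^e-\mathbb E[Y^e\mid S])^2]$. For every feasible $\pi$, Pythagoras gives
$$R_e(Z_{\rm sp})-R_e(S_\pi)=\mathbb E\big[(\mathbb E[Y^e\mid S_\pi]-\mathbb E[Y^e\mid Z_{\rm sp}])^2\big]\ge0.\tag{5}$$
Equality holds for $\pi^*$ and every $e$. It must therefore hold for every maximizer and every $e$. Formula (3) then gives $\hat g_e=f_e-h_e=g_{k^*(e)}$.

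The first statement of the corollary follows from Assumption 3, and the second was proved above. The second also holds under any law absolutely continuous with respect to $\nu$. Conditioning on $S_{\pi^*}$ in such an environment is conditioning on $Z_{\rm sp}$, so (1) gives the third. $\square$

### A.3 Proof of Theorem 4.4

**First statement.** Fix $\pi^*$. Draw $c\in\mathbb R^K$, $v\in\mathbb R^s$ and $\theta_e\in\mathbb R^s$ with independent standard normal entries. Within each environment, let $U$, $\xi\in\mathbb R^s$ and $\zeta$ be standard Gaussian, and let $B$ be a uniform sign, all independent. For $k=k^*(e)$, set
$$X^e=(U,\ B,\ \xi-vB),\qquad Y^e=kU+c_kB+\theta_e^\top\xi+\zeta.$$
These observations have two descriptions.

In the first, $Z_{\rm inv}=(U,B)$, $Z_{\rm sp}=\xi$ and $g_k=kU+c_kB$. For each fixed $(c,v)$, Assumptions 1–3 hold.

In the second, the mixing is the identity, $Z_{\rm inv}=U$, $Z_{\rm sp}=(B,\xi-vB)$ and $g_k=kU$. The spurious features lie in $\{\pm1\}\times\mathbb R^s$, which has dimension $s$, and the null sets of their law do not depend on $v$. The spurious effect is linear, with coefficient vector $(c_{k^*(e)}+\theta_e^\top v,\ \theta_e)$. Since $E\le K+s$, the linear map
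$$(c,v)\mapsto(c_{k^*(e)}+\theta_e^\top v)_{e\in[E]}$$
is onto $\mathbb R^E$ for almost every $(\theta_e)_e$. The coefficient vectors thus have a joint density, and Assumptions 1–3 hold again.

The two sets of mechanisms differ almost surely. Any learner is therefore correct with probability at most $1/2$ under one of the descriptions. If this is the first one, averaging gives a fixed $(c,v)$ with the same bound.

**Second statement.** Fix any $d>d_{\rm sp}$. Let $W\in\mathbb R^{E\times d}$ be standard Gaussian, with rows $w_e^\top$. Let $X^e\sim N(0,I_d)$ and $Y^e=w_e^\top X^e+\zeta$, with independent standard normal noise $\zeta$. Independently of $W$, choose $\pi^*$ uniformly among the partitions with $K$ blocks. There are at least $K^{d_{\rm sp}}$ of these, so any learner succeeds with probability at most $K^{-d_{\rm sp}}$.

It remains to write this experiment as a mixture of valid instances. The within-block differences of the $w_e$ almost surely span a space of dimension $E-K=d_{\rm sp}$. Choose uniformly random orthonormal bases $O_2$ of this space and $O_1$ of its orthogonal complement. Set
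$$\Psi^*=O=[O_1,O_2],\qquad\beta_{k^*(e)}=O_1^\top w_e,\qquad\theta_e=O_2^\top w_e.$$

An orthogonal transformation of the rows splits $W$ into independent standard Gaussian matrices: $W_1$, which holds the $K$ scaled block means, and $W_2$, which holds the contrasts. The pair $(W_2,O)$ is independent of $W_1$. Hence $W_1O_1$ and $W_1O_2$ are independent Gaussian matrices, independent of $(W_2,O)$. The first encodes the $\beta_k$, which are almost surely distinct.

By rotation invariance, the square matrix $A=W_2O_2$ is independent of $O$. Its law is invariant under orthogonal right multiplication, and $AA^\top=W_2W_2^\top$ is a nonsingular Wishart matrix. So $A$ has a density.

Finally, $\Theta$ is an invertible linear image of $(W_1O_2,A)$. It therefore has a density conditionally on $(\pi^*,O,\beta)$. Averaging over these variables gives the required instance. $\square$

### A.4 Proof of Theorem 4.5

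**Strategy.** We quantify Lemma 4.1: if a few cells carry most of the mass, then the cell nearly determines $Z_{\rm sp}$. A sample version of (5) completes the argument.

For a partition with $E-m$ blocks, let $q_\pi(x)$ and $\hat q_\pi(x)$ be the cells of the true and estimated disagreement vectors. Write $P$ for the law of $X^t$. Let $\epsilon_1$ and $\epsilon_2$ be the two terms of $\epsilon$, and note that $\delta\le\epsilon_1$. All constants in $O(\cdot)$ are universal.

**Three events.** Each of the following holds for all these partitions with probability at least $1-\alpha/3$.

(a) We have $P(q_\pi\ne\hat q_\pi)\le\epsilon_1$.

Indeed, the random grid separates two numbers with probability at most their distance divided by $\rho$. For each pair of environments, the expected $P$-measure of a mismatch is therefore at most $2\delta/\rho$. Sum over the pairs and apply Markov's inequality.

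(b) For independent $X,X'\sim P$,
$$\Xi_\pi:=\mathbb E\big[\|Z_{\rm sp}-Z'_{\rm sp}\|^m\,\mathbf 1\{q_\pi(X)=q_\pi(X')\}\big]\le3\alpha^{-1}E^{2m}L^2(2L\rho)^m.$$

To see this, fix $z,z'$ with $z_{\rm sp}\ne z'_{\rm sp}$, and condition on the vectors $\theta_{\ell(e)}$. The $m$ coordinates of $S_\pi(z)-S_\pi(z')$ are then independent, with densities at most $L/\|z_{\rm sp}-z'_{\rm sp}\|$. The probability of a common cell is at most $(2L\rho/\|z_{\rm sp}-z'_{\rm sp}\|)^m$. Integrate against $L^2\nu\otimes\nu$, sum over the partitions and apply Markov's inequality.

(c) Sample means are within $\epsilon_2$ of their expectations for $\hat f_t$, for $\hat f_t^2$, and for every function $w\cdot\psi(\hat q_\pi)$, where $w\in\{1,\hat f_t\}$, $|\psi|\le1$, and $\psi$ is supported on at most $M$ cells.

For fixed $w$ and $\pi$, let $\Delta_c$ be the sampling error of $w\mathbf 1\{\hat q_\pi=c\}$. The largest error over $\psi$ is at most $(M\sum_c\Delta_c^2)^{1/2}$, whose expectation is at most $2\sqrt{M/N}$. Changing one input changes this largest error by at most $4/N$. McDiarmid's inequality and a union bound give (c) when $C_0$ is large enough.

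We now assume (a)–(c). Write $g=g_{k^*(t)}$, $\bar g=g-\mathbb E_P[g]$ and $\bar h=h_t+\mathbb E_P[g]$, so that $f_t=\bar g+\bar h$. Let $\hat R_\pi(\psi)$ be the sample mean of $(\hat f_t-\psi(\hat q_\pi))^2$. If $|\psi|\le2$ and $\psi$ is supported on at most $M$ cells, then (a) and (c) give
$$\hat R_\pi(\psi)=\|f_t-\psi(q_\pi)\|_t^2+O(\epsilon).\tag{6}$$

**The selected error is large.** Since $m\le E-K$, some partition $\pi^\circ$ with $E-m$ blocks refines $\pi^*$. Each coordinate of $S_{\pi^\circ}$ is a $2L$-Lipschitz function of $Z_{\rm sp}$. The image of a subset of $\mathcal M$ of diameter $\rho/(2L)$ meets at most $2^m$ cells. So $q_{\pi^\circ}$ takes at most $M$ values, and $\pi^\circ$ is retained by (a) and (c).

The function $\bar g$ is orthogonal to every function of $Z_{\rm sp}$. By (6), the empirical error of $\pi^\circ$ is at least $\|\bar g\|_t^2-O(\epsilon)$. The selected partition $\pi$ and its fit $\hat\psi$ therefore satisfy
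$$\hat R_\pi(\hat\psi)\ge\|\bar g\|_t^2-O(\epsilon).\tag{7}$$

**The selected cells capture the spurious effect.** Let $\mathcal C$ be the set of cells used by this fit. By (a) and (c), $P(q_\pi\notin\mathcal C)\le2\epsilon$. Let $p_c=P(q_\pi=c)$, and let $d_c$ be the mean distance between two independent draws of $Z_{\rm sp}$ given $q_\pi=c$. Jensen's inequality gives $\sum_cp_c^2d_c^m\le\Xi_\pi$. Since $m\ge2$, Jensen's inequality and Cauchy–Schwarz yield
$$\sum_{c\in\mathcal C}p_cd_c\le\Big(\sum_{c\in\mathcal C}p_cd_c^{m/2}\Big)^{2/m}\le(M\Xi_\pi)^{1/m}=O(\alpha^{-1}E^2L^4\rho^{1-s/m}).$$

Define $\psi^\circ(c)=\mathbb E_P[\bar h\mid q_\pi=c]$ for $c\in\mathcal C$ with $p_c>0$, and $\psi^\circ(c)=0$ otherwise. Put $\gamma=\alpha^{-1}E^2L^5\rho^{1-s/m}+\epsilon$. As $\bar h$ is $L$-Lipschitz and bounded by $2$,
$$\mathbb E_P|\bar h-\psi^\circ(q_\pi)|=O(\gamma).\tag{8}$$

**Conclusion.** By (6), (8) and boundedness, $\hat R_\pi(\psi^\circ)\le\|\bar g\|_t^2+O(\gamma)$. The function $\hat\psi$ is the empirical least-squares fit among functions supported on $\mathcal C$. Hence the sample mean of $(\hat\psi-\psi^\circ)^2(\hat q_\pi)$ equals $\hat R_\pi(\psi^\circ)-\hat R_\pi(\hat\psi)$, which is $O(\gamma)$ by (7).

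Applying (c), (a) and (8) gives $\|\hat\psi(\hat q_\pi)-\bar h\|_t^2=O(\gamma)$. Finally, $\hat g-g$ is the sum of $\hat f_t-f_t$, of $\bar h-\hat\psi(\hat q_\pi)$, and of the error in estimating $\mathbb E_P[f_t]=\mathbb E_P[g]$. Each has squared norm $O(\gamma)$. $\square$

### A.5 Proof of Theorem 4.6

**Strategy.** The cluster centers are unknown real vectors, so the columns of $J$ need not span a nonconstant integer vector. However, the cluster indicators give integer relations among the *minors* of $[\mathbf 1,J]$. We find these relations by lattice reduction and use them to test each pair of environments.

Appending independent uniform $[0,1]$ columns to $J$ preserves the form (4). After a polynomial increase in $b$, we may assume that $E=K+s+1$, where $s$ now denotes the number of columns $H_1,\dots,H_s$ of $H$.

Let $p_1,\dots,p_K\in\{0,1\}^E$ be the cluster indicators, and let $V$ be their span. Let $U\subseteq V$ be the column space of the matrix $B$ with rows $(1,\beta_{k^*(e)}^\top)$. Let $u$ be the wedge product of an orthonormal basis of $U$, which has degree $\kappa+1$. Put
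$$t=K-\kappa,\qquad n=\binom Et,\qquad\omega_0=u\wedge H_1\wedge\dots\wedge H_s\in\Lambda^{E-t}\mathbb R^E.$$
For $a\in\Lambda^t\mathbb Z^E\cong\mathbb Z^n$, we regard $a\wedge\omega_0$ as a scalar. Set $R=2^{n+1}\sqrt n$. Below, "poly" denotes a universal polynomial in $n$ and $b$, independent of the precision $T$ chosen later.

**There are no accidental relations.** Suppose a polynomial of degree $s$ is affine in each variable and has a degree-$s$ coefficient of magnitude at least one. On independent uniform variables in $[-2^b,2^b]$, its magnitude is at most $\tau^s$ with probability at most $s\tau$. This follows by induction: write the polynomial as $xq_1+q_0$, where $x$ occurs in that monomial, and condition on the other variables.

The coefficients of $a\wedge\omega_0$, as a polynomial in $H$, are the coordinates of $a\wedge u$ up to sign. The law of $H$ is at most $2^{\rm poly}$ times the uniform law on the box. A union bound over at most $(6R+1)^n$ vectors shows that, with probability at least $1-2^{-b}$,
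$$2^{-{\rm poly}}\|a\wedge u\|\le|a\wedge\omega_0|\le2^{\rm poly}\|a\wedge u\|\quad\text{for all integer }a\text{ with }\|a\|\le3R.\tag{9}$$
The upper bound is deterministic. We assume (9) from now on.

Some coordinate vector $a$ has $\|a\wedge u\|\ge n^{-1/2}$. Hence $2^{-{\rm poly}}\le\|\omega_0\|\le2^{\rm poly}$, and (9) also holds for $\omega=\omega_0/\|\omega_0\|$.

**Computing $\omega$.** The matrix $[B,H]$ has rank $E-t$. The product of its nonzero singular values is at least $2^{-b(\kappa+1)}\|\omega_0\|$, and each is at most $2^{\rm poly}$. So each is at least $2^{-{\rm poly}}$. The same holds for $[\mathbf 1,J]=[B,H]\,{\rm diag}(1,G)$.

Gram–Schmidt with column pivoting therefore selects $E-t$ columns of $[\mathbf 1,J]$ with volume at least $2^{-{\rm poly}}$. Their $n$ maximal minors, normalized, are $\pm\omega$. The sign is irrelevant. Thus we can compute a rational $\tilde\omega$ with $\|\tilde\omega-\omega\|\le1/T$ in time polynomial in $n$, $b$ and $\log T$.

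**Lattice reduction.** Apply the LLL algorithm to $\{(a,\ T\,a\wedge\tilde\omega):a\in\mathbb Z^n\}$. In polynomial time it returns a basis $v_1,\dots,v_n$ whose Gram–Schmidt vectors $v_j^*$ satisfy
$$\|v_i\|\le2^{(n-1)/2}\|v_j^*\|\quad(i\le j),\qquad\prod_i\|v_i\|\le2^{n(n-1)/4}\prod_i\|v_i^*\|$$
(Lenstra et al., 1982). Let $\mathcal A$ consist of the integer parts $a$ of the basis vectors of length at most $R$. Each has $|a\wedge\omega|\le2R/T$, so (9) gives
$$\|a\wedge u\|\le2^{\rm poly}/T\qquad(a\in\mathcal A).\tag{10}$$

For $I\subseteq[K]$ with $|I|=t$, put $a_I=\bigwedge_{k\in I}p_k$. Its coordinates lie in $\{0,\pm1\}$, and $a_I\wedge u\in\Lambda^{K+1}V=\{0\}$. The corresponding lattice vector thus has length at most $2\sqrt n$.

If $v_j$ is the last basis vector in its expansion, then $\|v_j^*\|\le2\sqrt n$. By the first LLL inequality, only basis vectors of length at most $R$ occur in that expansion. By the second inequality, Cramer's rule and $\|v_i\|\ge1$, the coefficients are at most $2^{\rm poly}$. So every $a_I$ is an integer combination of $\mathcal A$ with coefficients of this size.

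**Testing a pair.** Let $\delta_j$ denote the coordinate vectors. For a pair $e,e'$, put $y=\delta_e-\delta_{e'}$ and $\sigma_j=I+\delta_jy^\top$. On exterior powers,
$$\sigma_ja=a+\delta_j\wedge\iota_ya,$$
where $\iota_y$ is contraction with $y$. In particular, $\|\sigma_ja\|\le3\|a\|$. The algorithm places $e$ and $e'$ together exactly when
$$|\sigma_ja\wedge\tilde\omega|\le T^{-1/2}\qquad\text{for all }j\in[E]\text{ and }a\in\mathcal A.\tag{11}$$

Suppose that $k^*(e)=k^*(e')$. Then $\sigma_j$ fixes $U$ pointwise, so $\sigma_ja\wedge u=\sigma_j(a\wedge u)$. By (9) and (10), the left side of (11) is at most $2^{\rm poly}/T$.

Suppose that $k^*(e)\ne k^*(e')$. Since $E>K$, we can choose $j$ in a cluster with at least two members, and then ${\rm dist}(\delta_j,V)\ge1/\sqrt2$. Contracting the identity $a_I\wedge u=0$ gives $\iota_ya_I\wedge u=\pm a_I\wedge\iota_yu$. This element lies in $\Lambda^KV$, so
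$$\|\sigma_ja_I\wedge u\|={\rm dist}(\delta_j,V)\,\|a_I\wedge\iota_yu\|.$$

The norm of $\iota_yu\in\Lambda^\kappa V$ is the length of the projection of $y$ onto $U$. This is at least $\|B^\top y\|/\|B\|\ge2^{-{\rm poly}}$, because the $\beta_k$ are separated. The $a_I$ form an orthogonal basis of $\Lambda^{K-\kappa}V$ with norms at least one. Hence some $I$ has $\|a_I\wedge\iota_yu\|\ge\|\iota_yu\|/\sqrt n$.

For this $I$, (9) gives $|\sigma_ja_I\wedge\omega|\ge2^{-{\rm poly}}$. Expanding $a_I$ in $\mathcal A$ shows that the left side of (11) is at least $2^{-{\rm poly}}-3R/T$ for some $a\in\mathcal A$.

When $\log T$ is a sufficiently large polynomial in $n$ and $b$, the test is correct in both cases. Since $n\le E^{K-\kappa}$, the stated bounds follow. $\square$

### A.6 Proof of Theorem 4.7

**Strategy.** There are now uncountably many candidates $D$, so a union bound over Lemma 4.1 is unavailable. We instead count many simultaneous collisions. These are too unlikely to be produced by any choice of the entries of $D$.

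Put $m=s+1$ and $n=mE+1$. Since $E-r\ge m$, some $D^*$ of full row rank maps $(g_e)_e$ to a constant. Then $D^*F$ is a locally Lipschitz function of $Z_{\rm sp}$, so $D^*$ is feasible. By the argument following (5), it suffices to prove that, almost surely, every feasible $DF$ determines $Z_{\rm sp}$. As before, we may work under $\nu$, discard the constants $c_e$, and take $\Theta$ standard Gaussian.

**An upper bound on collisions.** Fix $2n$ pairwise disjoint rational closed balls $B_1,B_1',\dots,B_n,B_n'$ in $\mathbb R^{d_{\rm sp}}$. Fix also a rational closed ball $\mathcal D$ consisting of full-rank matrices. Define
$$I_i(D,\rho)=(\nu\otimes\nu)\{z_{\rm sp}\in B_i,\ z'_{\rm sp}\in B'_i,\ \|D(F(z)-F(z'))\|\le\rho\}.$$

Polynomials of degree $2n-1=2mE+1$ interpolate arbitrary values at $2n$ distinct points. So for $x_i\in B_i$ and $x_i'\in B_i'$, the vectors $\phi(x_i)-\phi(x_i')$ are linearly independent. By compactness, their Gram determinant is bounded below. The $n$ vectors $D\Theta(\phi(x_i)-\phi(x_i'))$ thus have a joint density that is bounded uniformly over these points and over $D\in\mathcal D$.

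Fubini's theorem gives $\mathbb E\int_{\mathcal D}\prod_iI_i(D,\rho)\,dD=O(\rho^{mn})$. By Fatou's lemma along $\rho=2^{-j}$, almost surely
$$\liminf_{\rho\to0}\ \rho^{-mn}\int_{\mathcal D}\prod_{i=1}^nI_i(D,\rho)\,dD<\infty\tag{12}$$
for all the countably many choices of balls. Fix such a $\Theta$.

**A failure would create too many collisions.** Suppose that $D_0$ is feasible but $S=D_0F$ does not determine $Z_{\rm sp}$. Draw $Z$ and $Z'$ independently from the conditional law given $S$. Then $Z_{\rm sp}\ne Z'_{\rm sp}$ with positive probability.

Both marginals have no atoms. We can therefore choose, one after another, $n$ pairs in the support of $(Z_{\rm sp},Z'_{\rm sp})$ whose $2n$ entries are distinct. Enclose these entries in the interiors of disjoint rational closed balls $B_i,B'_i$.

By feasibility, there are $R<\infty$, $c>0$ and a compact set $A$ of upper box dimension at most $s$ such that each event
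$$\{Z_{\rm sp}\in B_i,\ Z'_{\rm sp}\in B'_i,\ \|F(Z)\|\le R,\ \|F(Z')\|\le R,\ S\in A\}$$
has probability at least $c$. Let $\mu_i$ be the sub-probability law of $S$ on this event. It is dominated by the law of $S$ on $\{Z_{\rm sp}\in B_i,\|F\|\le R\}$, and also by the corresponding law for $B_i'$.

Put $\tau=1/(2n)$. For small $\rho$, a grid of cubes of diameter $\rho/2$ meets $A$ in at most $\rho^{-s-\tau}$ cubes. Cauchy–Schwarz gives $\sum_Q\mu_i(Q)^2\ge c^2\rho^{s+\tau}$.

Now let $\|D-D_0\|\le\rho/(4R)$. If two points with $\|F\|\le R$ have their $D_0F$ images in the same cube, then their $DF$ images are within $\rho$. Consequently $I_i(D,\rho)\ge c^2\rho^{s+\tau}$ for all $i$ and all such $D$.

Choose $\mathcal D$ with $D_0$ in its interior. For some $c'>0$ and all small $\rho$, the integral in (12) is then at least
$$c'\rho^{mE+n(s+\tau)}=c'\rho^{mn-1/2}.$$
This contradicts (12). $\square$
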